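\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathsf A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dN}{d^{\cap}_{\mathrm N}}
\newcommand{\dDS}{d^{\cap}_{\mathrm{DS}}}
\newcommand{\dpair}{d_{\mathrm{pair}}}
\newcommand{\dpack}{d^{\cap}_{\mathrm{pack}}}
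\newcommand{\mone}{m^{\mathrm{one}}}

\title{Optimal PAC Learning with Multiple Correct Answers\\ from Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every input has at most $\ell$ correct labels, that a training example shows one of them, and that the learner may predict any of them. Hanneke, Mansouri, Pour, Shaeiri and Wang proved that a class is learnable from such \emph{demonstrations} exactly when the intersections of $\ell+1$ of its hypotheses have finite packed dimension $p$. They placed the worst-case sample complexity between $p\,\eps^{-\ell}$ and $p\,\eps^{-\ell}\log^2(1/\eps)\log(1/\delta)$.

We show that neither bound is tight. For every fixed $\ell\ge2$, the worst-case sample complexity is
\[
\Theta\Bigl(\frac{p}{\eps^{\ell}}\log\frac1\eps+\frac1\eps\log\frac1\delta\Bigr).
\]
The upper bound holds for every countable label space, and the lower bound needs only $\ell$ labels. In particular, a factor $\log(1/\eps)$, which is absent from the optimal multiclass rate, becomes unavoidable once two labels can be correct.

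We also answer the first open problem of that paper. Over every countable label space, a class is learnable from demonstrations if and only if its intersection class has finite \emph{joint DS dimension}. Necessity was known only for finite label spaces.
\end{abstract}

\tableofcontents

\section{Introduction}

A complete theory of a learning problem says which classes can be learned and how many examples they need. For multiclass classification both questions are settled. The DS dimension $d$ decides learnability \cite{DS14,BCDMY22}, and the optimal sample complexity is $\Theta((d+\log(1/\delta))/\eps)$ \cite{Pab26}.

Less is known when a question has several correct answers and the data show only one of them, as when a model is trained on one solution per problem \cite{JLB26}. Hanneke, Mansouri, Pour, Shaeiri and Wang \cite{HMPSW26} built a PAC theory for this setting. Their main theorem reduces learning from demonstrations to a property of the intersections of hypotheses, and gives a rate of roughly $\eps^{-\ell}$ when at most $\ell$ labels are correct. It leaves both questions partly open. The upper and lower bounds differ by a factor $\log^2(1/\eps)\log(1/\delta)$, and for infinite label spaces the DS-type condition is shown only to be sufficient. This paper closes both gaps.

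\subsection{Learning from Demonstrations}

We use the model of \cite{HMPSW26}. The instance space $\X$ and the label space $\Y$ are countable, and $\ell\ge2$ is fixed. A \emph{hypothesis} $h$ is defined on a subset of $\X$, its support, where its value $h(x)\subseteq\Y$ is a set of between $1$ and $\ell$ \emph{correct labels}. It is \emph{total} if its support is $\X$. A \emph{class} $\cH$ is a nonempty set of hypotheses.

The learner receives independent \emph{demonstrations} $(x,y)$ from an unknown law $\mathcal D$ under which $y\in h^\star(x)$ almost surely, for an unknown target $h^\star\in\cH$. It may use randomness, and it returns a predictor $f:\X\to\Y$ with \emph{error} $\Pr_{\mathcal D}[f(x)\notin h^\star(x)]$. The sample complexity $\mone_\cH(\eps,\delta)$ is the smallest number of demonstrations from which some learner has error at most $\eps$ with probability at least $1-\delta$, for all $h^\star$ and $\mathcal D$. The class is \emph{learnable from demonstrations} if this number is finite for all $\eps,\delta\in(0,1)$. Learning from \emph{full sets} is defined in the same way, with examples $(x,h^\star(x))$.

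The \emph{intersection class} $\cI_{\ell+1}(\cH)$ contains every pointwise intersection of at most $\ell+1$ members of $\cH$, on any domain where that intersection is defined and nonempty. We measure it by the generalized Natarajan dimension $\dN$, the joint DS dimension $\dDS$, the disjoint-neighbor dimension $\dpair$ and the packed dimension $\dpack$, all recalled in Section~\ref{sec:prelim}. Our question is the following.
\begin{center}
\emph{Exactly how many demonstrations are needed in the worst case,\\ and does the DS dimension still decide learnability?}
\end{center}

\subsection{Main Results}

Table~\ref{tab:summary} compares our results with the previous ones.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
 & Hanneke et al.\ \cite{HMPSW26} & This paper\\
\midrule
upper bound, countable $\Y$ & $p\,\eps^{-\ell}\log^2\frac1\eps\log\frac1\delta$ & $p\,\eps^{-\ell}\log\frac1\eps+\eps^{-1}\log\frac1\delta$\\
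upper bound, $k$ labels & $d\,\eps^{-\ell}\log^2\frac{dk}\eps\log\frac1\delta$ & $(d\log k)\,\eps^{-\ell}\log\frac1\eps+\eps^{-1}\log\frac1\delta$\\
worst-case lower bound & $p\,\eps^{-\ell}$ & $p\,\eps^{-\ell}\log\frac1\eps+\eps^{-1}\log\frac1\delta$\\
finite $\dDS$, countable $\Y$ & sufficient & necessary and sufficient\\
\bottomrule
\end{tabular}
\caption{Learning from demonstrations, up to factors that depend only on $\ell$. All dimensions are those of $\cI_{\ell+1}(\cH)$, with $p=\dpack$ and $d=\dN$.}
\label{tab:summary}
\end{table}

\subsubsection*{Sample Complexity}

The first result removes one factor $\log(1/\eps)$ from the known bound. It also makes the cost of confidence additive, with no dependence on $p$ or on $\eps^{-\ell}$.

\begin{atheorem}[Upper bound]\label{thm:A}
Let $\Y$ be countable and let $p=\dpack(\cI_{\ell+1}(\cH))<\infty$. For all $\eps,\delta\in(0,1)$,
\[
\mone_\cH(\eps,\delta)=O_\ell\Bigl(\frac{p}{\eps^\ell}\log\frac2\eps+\frac1\eps\log\frac2\delta\Bigr).
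\]
If $2\le|\Y|=k<\infty$, the same bound holds with $\dN(\cI_{\ell+1}(\cH))\log k$ in place of $p$.
\end{atheorem}

The multiclass case suggests that the remaining logarithm can be removed as well. The next theorem shows that it cannot.

\begin{atheorem}[The logarithm is necessary]\label{thm:B}
For every $\ell\ge2$ there are constants $c_\ell,C_\ell>0$ with the following property. For every integer $d\ge1$ there is a total class $\cH$ with $\ell$ labels such that $\dN(\cI_{\ell+1}(\cH))\le\dpack(\cI_{\ell+1}(\cH))\le C_\ell d$ and
\[
\mone_\cH(\eps,\delta)\ge c_\ell\Bigl(\frac{d}{\eps^\ell}\log\frac1\eps+\frac1\eps\log\frac1\delta\Bigr)
\qquad\text{for all }\eps\le2^{-22}\text{ and }\delta\le\frac1{128\ell^2}.
\]
\end{atheorem}

For every $p\ge C_\ell$ and all small $\eps$ and $\delta$, the two theorems thus determine, up to a factor depending only on $\ell$, the largest sample complexity of a class with $\dpack(\cI_{\ell+1}(\cH))\le p$. For a fixed number $k\ge\ell$ of labels, they do the same for $\dN$.

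\subsubsection*{The Joint DS Dimension}

With infinitely many labels, a class can be learnable from full sets and still have infinite joint DS dimension \cite[Appendix~A]{HMPSW26}. Hanneke et al.\ ask whether an intersection class can behave in this way \cite[Section~4]{HMPSW26}. We prove that it cannot.

\begin{atheorem}[Characterization]\label{thm:C}
Let $\Y$ be countable. The following are equivalent.
\begin{itemize}
\item[--] $\cH$ is learnable from demonstrations.
\item[--] $\cI_{\ell+1}(\cH)$ is learnable from full sets.
\item[--] $\dDS(\cI_{\ell+1}(\cH))<\infty$.
\item[--] $\dpair(\cI_{\ell+1}(\cH))<\infty$.
\end{itemize}
Moreover, $\dDS(\cI_{\ell+1}(\cH))\le2^{O_\ell(p+1)}$, where $p=\dpack(\cI_{\ell+1}(\cH))$.
\end{atheorem}

The new part is the last inequality, which gives the implication from the first two conditions to the last two. The other implications are from \cite{HMPSW26}.

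\subsection{Organization}

Related work is in Section~\ref{sec:related}, the ideas of the proofs are in Section~\ref{sec:overview}, and open problems are in Section~\ref{sec:conclusion}. Section~\ref{sec:prelim} collects definitions, quoted results and two tools. Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:C} are then proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:ds}, which can be read independently.

\section{Related Work}\label{sec:related}

\paragraph{Learning from correct demonstrations.}
The closest work is \cite{HMPSW26}. We take from it the model, the dimensions, and a learner of constant accuracy that serves as our black box. Our upper bound also keeps its outer structure: split a pool at random, retain some candidates, and solve a minimax game against them. Our lower bound uses its slice construction for $\ell-2$ of the labels. Joshi et al.\ \cite{JLB26} study finite reward classes, for which the sample complexity is logarithmic in the size of the class, and Chakraborty and Ma \cite{CM26} give matching bounds for finite classes with several responses and suboptimal demonstrators. Pour, Mansouri and Ben-David \cite{PMB26} treat the online problem.

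\paragraph{Optimal PAC bounds.}
The factor $\log(1/\eps)$ was removed from binary classification by Hanneke \cite{Han16}. It was removed from multiclass classification by Pabbaraju \cite{Pab26}, who builds on \cite{HMMS26} and on the theorem of Aden-Ali et al.\ \cite{ACSZ23} that converts leave-one-out bounds into high-probability bounds. The same conversion gives our dependence on $\delta$.

\paragraph{Nets and covers.}
Koml\'os, Pach and Woeginger \cite{KPW92} showed that the logarithm in the $\eps$-net theorem is necessary, and a related logarithm appears in the VC dimension of $k$-fold unions \cite{EA07}. Our lower bound brings this phenomenon into learning from demonstrations, where it applies to improper learners too. For partial concept classes, Alon et al.\ \cite{AHHM21} showed that a cover on $n$ points may need $\exp(\log^{2-o(1)}n)$ members even in dimension one. This is why our upper bound does not try to shrink the covers used in \cite{HMPSW26}.

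\section{Technical Overview}\label{sec:overview}

The proofs of Theorems~\ref{thm:A} and~\ref{thm:C} start from a \emph{weak rule}, which reaches a small constant error from $M=O_\ell(p+1)$ demonstrations.

\subsection{A Single Logarithm}

Take a pool of $n$ inputs and reveal the demonstrations on a random subset $J$. If any $\ell+1$ retained candidates conflict at only $D$ positions, a minimax argument gives error $(D/n)^{1/\ell}$. Bounding $D$ by boosting takes $\log(n/M)$ rounds, each described by $M\log(n/M)$ bits, and this yields $D\approx M\log^2(n/M)$. We show that this crude bound suffices except for one kind of conflict, in which some candidates intersect in exactly the label $u_i$ demonstrated by one of them, while another candidate $h_1$ rejects $u_i$.

Suppose that this happens on a set $Z$ much larger than $M\log(n/M)$. We pick $S\subseteq Z$ of size $O(M)$. For nearly $2^{|S|}$ subsets $U$, we construct an intersection that forces $u$ on most of $U$ and forbids $u$ on most of $S\setminus U$. The weak rule has too few outputs on $S$ to fit all of them, a contradiction.

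The construction uses one device repeatedly. For each property of sets that has a short description, we fix in advance a single \emph{test set} with that property, if one exists. With high probability $J$ contains most of every test set. Although $Z$ itself depends on $J$ and avoids it, whenever $Z$ has one of these properties, so does a set that lies mostly inside $J$. Each description involves only $O(M)$ positions, so it costs one logarithm.

\subsection{The Logarithm Is Necessary}

Let $\ell=2$. Over each point of the plane $\mathbb F_q^2$ we place about $\log q$ inputs. The label $0$ is wrong on a random set $E$ of density $1/q$, and the label $1$ is wrong on a random line that avoids $E$. Demonstrations reveal only membership in $E$. The set $E$ is just too small to meet all lines, so even a learner who knows $E$ cannot locate the line. Each label is therefore wrong with probability of order $1/q$ at a typical unseen input, and there are about $q^2\log q$ inputs. The dimension stays bounded because two points determine a line.

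\subsection{The Joint DS Dimension}

For $\ell=1$, a DS witness has exponentially more patterns than any of its small projections, whereas a learner would compress every pattern to a small projection. With several correct labels, a learner need not recover the pattern. We therefore replace the number of patterns by the fractional number of label vectors needed to hit them, which still grows exponentially.

The difficulty is that the cheapest hitting vectors of different projections may use different labels at the same input, so no single demonstrator produces them all. We get around this by fixing the values of the witness on blocks of inputs, one block after another. Each block is chosen so that it cannot be recovered from the full sets on earlier blocks together with a few cheap labels from later ones. A pigeonhole argument then extracts a long subsequence on which these labels are consistent, and the weak rule succeeds there.

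\section{Conclusion}\label{sec:conclusion}

For every $\ell\ge2$, we determined the worst-case sample complexity of learning from demonstrations up to constants, and we showed that the joint DS dimension of the intersection class characterizes learnability for all countable label spaces. Two questions remain.
\begin{itemize}
\item[$\star$] \emph{Comparing the dimensions.} Our bound on $\dDS(\cI_{\ell+1}(\cH))$ is exponential in $p$. Does a polynomial bound hold?
\item[$\star$] \emph{The dependence on $\ell$.} We did not optimize the constants, and those of Theorems~\ref{thm:A} and~\ref{thm:B} are far apart for large $\ell$. What is their true order?
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and use natural logarithms. The letter $c$ stands for positive constants that depend only on $\ell$ and may change between occurrences. We abbreviate $\cI=\cI_{\ell+1}(\cH)$ and $p=\dpack(\cI)$.

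\subsection{Dimensions}

A \emph{pattern} of a class on $x_1,\ldots,x_n$ is a tuple $v=(v(1),\ldots,v(n))$ with $v(i)=h(x_i)$, where $h$ is a member defined at all these inputs. Fix $\gamma=1/(2\ell+2)$; any other $\gamma<1/(\ell+1)$ changes only the constants.

\begin{definition}[\cite{HMPSW26}]
Each of the following dimensions is the supremum of the $n$ for which some $n$ distinct inputs carry the stated witness, and is $0$ if there is none.
\begin{itemize}
\item[--] For $\dN$: finite nonempty families $\cA_1,\ldots,\cA_n$ of label sets, each with empty intersection, such that every element of $\cA_1\times\cdots\times\cA_n$ is a pattern. The inputs are then \emph{product-shattered}.
\item[--] For $\dDS$: a finite nonempty set $V$ of patterns such that, for all $v\in V$ and $i$, the members of $V$ that equal $v$ outside $i$ share no label at $i$. We call $V$ a \emph{DS witness}.
\item[--] For $\dpair$: a finite nonempty set $V$ of patterns such that, for all $v\in V$ and $i$, some $v'\in V$ equals $v$ outside $i$ and has $v'(i)\cap v(i)=\emptyset$.
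\item[--] For $\dpack$: a finite nonempty list of patterns, repetitions allowed, such that for each $i$ at least a $\gamma$ fraction of the entries can be split into disjoint groups of size at most $\ell+1$, where the members of a group are equal outside $i$ and share no label at $i$.
\end{itemize}
\end{definition}

\subsection{Quoted Results}

We use two elementary observations from \cite[Section~5]{HMPSW26}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item If sets of size at most $\ell$ have empty intersection, then so do some $\ell+1$ or fewer of them.
\item Let $|A|\le\ell$. If a distribution on $\Y$ has a most probable label outside $A$, then it gives $\Y\setminus A$ mass at least $1/(\ell+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take one set and, for each of its labels, a set that omits this label. For (b), each label of $A$ has mass at most that of $\Y\setminus A$.
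\end{proof}

\begin{theorem}[{\cite[Sections~5, 7, 12 and~13]{HMPSW26}}]\label{thm:known}
\leavevmode
\begin{enumerate}[(a)]
\item $\cH$ is learnable from demonstrations if and only if $\cI$ is learnable from full sets, if and only if $p<\infty$. In that case $\mone_\cH(\eps,\delta)\le c(p+1)\eps^{-\ell}\log^2(2/\eps)\log(2/\delta)$, and $\mone_\cH(\eps,\delta)=0$ if $p=0$.
\item $\dN(\cI)\le p$ and $\dpair(\cI)\le\dDS(\cI)$. If $\dpair(\cI)<\infty$, then $p<\infty$.
\item If $2\le|\Y|=k<\infty$ and $d=\dN(\cI)<\infty$, then for every $n\ge1$ some learner for $\cI$ has, from $n-1$ full sets, expected error at most
\[
\frac1n\left\lceil\frac{\log\sum_{j\le d}\binom nj\Gamma^j}{\log(1+1/\ell)}\right\rceil,\qquad\text{where }\Gamma\le k^{c}.
\]
\item If $\cI$ has a witness for $\dpack$ on $n\ge2$ inputs, then every learner for $\cI$ that uses $m$ full sets has worst-case expected error at least $\frac{\gamma}{\ell+1}(1-\frac1n)^m$.
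\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:finite}
If $2\le|\Y|=k<\infty$ and $d=\dN(\cI)<\infty$, then $p\le c\,d\log k$.
\end{lemma}

\begin{proof}
If $d=0$, any finitely many values of $\cI$ at one input share a label, so $p=0$. Otherwise take a witness for $\dpack$ on $n\ge2d$ inputs, and let $m=\lfloor n/2\rfloor$ and $t=(m+1)/d\ge1$. Parts (c) and (d) of Theorem~\ref{thm:known} give $\gamma/(2\ell+2)\le c\log(ekt)/t$. Hence $t\le c\log k$, and $n\le2dt$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2.1]{ACSZ23}}]\label{thm:loo}
Consider a realizable prediction problem with loss in $[0,1]$, and a deterministic rule that is symmetric in its training examples. Suppose that, on every realizable sample of size $n$, the $n$ leave-one-out losses sum to at most $L_n$, where $L_n$ is nondecreasing in $n$. Let $4$ divide $n$. With probability at least $1-\delta$ over an i.i.d.\ realizable sample of size $n$, the rules trained on its first $t$ examples, $n/4\le t<n$, have average risk at most $4.82\,(L_n+\log(2/\delta))/n$.
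\end{theorem}

\subsection{A Weak Rule on a Pool}\label{sec:weak}

Assume $p<\infty$, and put
\begin{equation}\label{eq:eta}
\beta=\frac1{30},\qquad \eta=\frac16\bigl(4(\ell+5)\bigr)^{-30}.
\end{equation}
A \emph{pool} is a sequence $x_1,\ldots,x_n$ of inputs, possibly with repetitions. For a fixed pool, $\cG_r$ denotes the set of coordinatewise intersections of at most $r$ patterns of $\cH$, where empty entries are allowed. Thus $\cG_1$ is the set of patterns of $\cH$, and every pattern of $\cI$ lies in $\cG_{\ell+1}$. A \emph{pair} is an element $(i,b)$ of $[n]\times\Y$. A vector $z\in\Y^n$ is \emph{correct for $g$ at $i$} if $z_i\in g(i)$, and \emph{wrong} otherwise.

\begin{lemma}[Weak rule]\label{lem:weak}
There is an integer $1\le M\le c(p+1)$ such that, for every pool, some map $\A$ from multisets of $M$ pairs to $\Y^n$ has the following property. If $g\in\cG_{\ell+1}$ and $\lambda$ is a distribution on pairs $(i,b)$ with $b\in g(i)$, then with probability at least $1/2$ over $R\sim\lambda^M$,
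\[
\lambda\{(i,b):\A(R)_i\notin g(i)\}\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\eta/(4(\ell+1)^2)$ and $M=\max\{1,\mone_\cH(\alpha,\alpha)\}$, so that $M\le c(p+1)$ by Theorem~\ref{thm:known}(a). The corresponding learner has expected error at most $2\alpha$. Run it on the examples $(x_j,b)$, $(j,b)\in R$, in a random order, and let $\A(R)_i$ be a most probable value of its prediction at $x_i$. The law $\lambda$ gives valid demonstrations for each of the at most $\ell+1$ hypotheses that define $g$. By Lemma~\ref{lem:basic}(b), the expected error of $\A(R)$ is at most $2(\ell+1)\alpha$ against each of them, and hence at most $\eta/2$ against $g$. Markov's inequality finishes the proof.
\end{proof}

For a finite set $\Sigma$ of pairs, let $F(\Sigma)$ be the set of all $\A(R)$ in which $R$ uses only pairs from $\Sigma$. Counting multisets gives
\begin{equation}\label{eq:count}
|F(\Sigma)|\le\min\Bigl\{|\Sigma|^M,\ \bigl(e+e|\Sigma|/M\bigr)^M\Bigr\}.
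\end{equation}
Let $F_T(\Sigma)$ be the set of coordinatewise plurality votes of $T$ members of $F(\Sigma)$, with repetitions allowed and ties broken by a fixed order. Then $|F_T(\Sigma)|\le|F(\Sigma)|^T$. When $\Sigma=\{(i,y_i):i\in W\}$, we write $F(y,W)$ and $F_T(y,W)$. The next lemma is the standard boosting argument \cite{FS97,MY16}.

\begin{lemma}[Boosting]\label{lem:boost}
Let $g\in\cG_{\ell+1}$ and $\emptyset\ne W\subseteq[n]$. Suppose that for each $i\in W$ the set $\Sigma$ contains a pair $(i,b_i)$ with $b_i\in g(i)$. Then some member of $F_T(\Sigma)$ is wrong for $g$ at no more than $|W|e^{-T/(3\ell+3)}$ positions of $W$.
\end{lemma}

\begin{proof}
Give each $(i,b_i)$ weight one. In each of $T$ rounds, use Lemma~\ref{lem:weak} to choose a member of $F(\Sigma)$ that is wrong on at most an $\eta$ fraction of the weight, and double the weights where it is wrong. The final total weight is at most $|W|e^{\eta T}\le|W|e^{T/(4\ell+4)}$. By Lemma~\ref{lem:basic}(b), a position where the plurality vote is wrong has weight at least $2^{T/(\ell+1)}$. The claim follows because $\log2-1/4>1/3$.
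\end{proof}

\section{The Upper Bound}\label{sec:upper}

We prove the following leave-one-out bound and deduce Theorem~\ref{thm:A} from it in Section~\ref{sec:proofA}.

\begin{theorem}[Leave-one-out bound]\label{thm:main-loo}
Let $p<\infty$. There is a deterministic rule that maps a sample $\sigma$ of demonstrations and an input $x$ to a distribution $\pi_\sigma(\cdot\mid x)$ on $\Y$, is symmetric in $\sigma$, and has the following property. Let $h^\star\in\cH$, let $\sigma=((x_i,y_i))_{i=1}^n$ satisfy $y_i\in h^\star(x_i)$ for all $i$, and let $\sigma^{-i}$ omit the $i$th example. Then
\[
\sum_{i=1}^n\bigl(1-\pi_{\sigma^{-i}}(h^\star(x_i)\mid x_i)\bigr)\le L_n:=c\,n^{1-1/\ell}\bigl(M\log(e+n/M)\bigr)^{1/\ell}.
\]
\end{theorem}

\subsection{Test Sets}

Choose an integer $K\ge3$, depending only on $\ell$, such that
\begin{equation}\label{eq:K}
e+e(\ell+1)K<2^{0.49K},
\end{equation}
and let $s=KM$. Fix a pool of size $n\ge s$, and put
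\[
\Lambda=\log(e+n/M),\qquad T=\lceil(3\ell+3)\Lambda\rceil,\qquad D=\lceil CM\Lambda\rceil,\qquad D'=\lceil CM\Lambda^2\rceil .
\]
The constant $C\ge2K$ is chosen in Lemma~\ref{lem:typical}. Note that $D'\ge D\ge2s$.

A \emph{candidate} $(h,y)$ consists of a pattern $h\in\cG_1$ and a vector $y$ with $y_i\in h(i)$ for all $i\in[n]$. To each candidate we attach the following list of properties of a set $W\subseteq[n]$.
\begin{enumerate}[(P1)]
\item For each $U\subseteq[n]$ with $|U|\le s$, each $z\in F(y,[n])$, and each of the two families
\begin{align*}
\cP^{=}(U,z)&=\{g\in\cG_\ell: g(i)=\{z_i\}\text{ for all }i\in U\},\\
\cP^{\ne}(U,z)&=\{g\in\cG_1: z_i\in g(i)\text{ and }y_i\notin g(i)\text{ for all }i\in U\},
\end{align*}
the property: $|W|=D$, and for every $g$ in the family, $y$ is wrong for $g$ at more than $\eta D$ positions of $W$.
\item For each $U\subseteq[n]$ with $|U|\le s$ and each choice of sets $B_i\subseteq h(i)$, $i\in U$, the property: $|W|=D$, and for every $W'\subseteq W$ with $|W\setminus W'|\le\eta D$, some $z\in F(y,W')$ has $z_i\in B_i$ for all but at most $\beta s$ positions $i\in U$.
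\item For each $f\in F_T(y,[n])$, the property: $|W|=D'$, and $f$ is wrong for $h$ at every position of $W$.
\end{enumerate}
For each property on the list that some set satisfies, fix one such set and call it the \emph{test set} of the property. The test sets depend only on the pool and the candidate. A set $J\subseteq[n]$ is \emph{typical} for the candidate if it is nonempty and $|W\setminus J|\le\eta|W|$ for each of its test sets $W$.

\begin{lemma}\label{lem:typical}
Let $J$ omit each position independently with probability $\kappa=\eta/8$. If $C$ is large enough in terms of $\ell$, then for every fixed candidate, $J$ is typical with probability at least $1-2M/n$.
\end{lemma}

\begin{proof}
By \eqref{eq:count}, the number of properties in (P1) and (P2) is at most
\[
(en/s)^s\bigl(2|F(y,[n])|+2^{\ell s}\bigr)\le e^{cM\Lambda},
\]
and the number in (P3) is at most $e^{cM\Lambda^2}$, where $c$ does not depend on $C$. For a fixed $W$, the Chernoff bound gives $\Pr[|W\setminus J|>\eta|W|]\le(e/8)^{\eta|W|}\le e^{-\eta|W|}$. For large $C$, the union bound over the test sets is therefore at most $e^{-\Lambda}\le M/n$. Finally, $\Pr[J=\emptyset]=\kappa^n\le M/n$.
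\end{proof}

In the next two subsections we fix a set $J$ and observed labels $(\bar y_i)_{i\in J}$. A candidate $(h,y)$ is \emph{retained} if $y$ equals $\bar y$ on $J$ and $J$ is typical for it. All retained candidates have the same family $F(y,J)$, which we denote by $F(\bar y,J)$. It is contained in $F(y,[n])$ for each of them.

\subsection{Conflicts Between Retained Candidates}

We begin with a bound that has two logarithms. It is a version of the argument in \cite[Section~9]{HMPSW26}.

\begin{lemma}[Crude bound]\label{lem:crude}
If $(h_a,y^a)$, $0\le a\le\ell$, are retained, then $\bigcap_ah_a(i)=\emptyset$ for at most $(\ell+1)D'$ positions $i$.
\end{lemma}

\begin{proof}
The labels $\bar y$ are correct for $g=\bigcap_ah_a$ on $J$. By Lemma~\ref{lem:boost}, some $f\in F_T(\bar y,J)$ is wrong for $g$ at no more than $ne^{-\Lambda}\le M$ positions of $J$. If $f$ were wrong for some $h_a$ at $D'$ positions, the test set of (P3) for $(h_a,y^a)$ and $f$ would exist. It would have at least $(1-\eta)D'>M$ positions in $J$, which is impossible. So $f$ is wrong for each $h_a$ at fewer than $D'$ positions. Wherever $g$ is empty, $f$ is wrong for some $h_a$.
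\end{proof}

The main step saves a logarithm for one kind of conflict.

\begin{proposition}[Sharp bound]\label{prop:sharp}
Let $(h_0,u)$ and $(h_1,v)$ be retained, and let $g\in\cG_\ell$ satisfy $\bar y_i\in g(i)$ for all $i\in J$. Then fewer than $D$ positions $i$ satisfy both $g(i)=\{u_i\}$ and $u_i\notin h_1(i)$.
\end{proposition}

\begin{proof}
Suppose that $Z$ is a set of $D$ such positions. We first record a consequence of (P1).
\begin{quote}
$(*)$ Let $(h,y)$ be retained and let $\cP$ be one of its families in (P1). If $y$ is correct on all of $J$ for some member of $\cP$, then for some member of $\cP$ the vector $y$ is wrong at no more than $\eta D$ positions of $Z$.
\end{quote}
Indeed, otherwise $Z$ has the corresponding property, so the property has a test set $W$. For the member of $\cP$ given in the hypothesis, $y$ is wrong at more than $\eta D$ positions of $W$, and all of them lie outside $J$. This contradicts typicality.

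\paragraph{Hybrids.}
We make the following choices for each $U\subseteq Z$ with $|U|\le s$, whenever an object of the required kind exists.
\begin{itemize}
\item[--] Fix $g_U\in\cG_\ell$ such that $g_U(i)=\{u_i\}$ on $U$, and $v$ is wrong for $g_U$ at no more than $\eta D$ positions of $Z$.
\item[--] For each $b\in\prod_{i\in U}h_1(i)$, fix $h_{U,b}\in\cG_1$ such that $b_i\in h_{U,b}(i)$ and $u_i\notin h_{U,b}(i)$ on $U$, and $u$ is wrong for $h_{U,b}$ at no more than $\eta D$ positions of $Z$.
\end{itemize}

\paragraph{A generic subset.}
For $y\in\Y^n$ and a tuple $R\in Z^M$, let $y_R$ be the multiset of pairs $(i,y_i)$ with $i$ running over $R$. For $U\subseteq S\subseteq Z$, we say that $S$ is \emph{faithful} to $(y,g',U)$ if fewer than $2^{-M-1}D^M$ tuples $R\in Z^M$ have the property that $\A(y_R)$ is wrong for $g'$ at no more than $3\eta D$ positions of $Z$ but at more than $\beta s$ positions of $S\setminus U$. We claim that some $S\subseteq Z$ of size $s$ satisfies the following.
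\begin{enumerate}[(S1)]
\item $S$ is faithful to $(u,g,\emptyset)$, and to $(v,g_U\cap h_1,U)$ whenever $U\subseteq S$ and $g_U$ exists.
\item Whenever $U\subseteq S$ and $h_{U,b}$ exists, $u$ is wrong for $h_{U,b}$ at no more than $\beta s$ positions of $S\setminus U$.
\end{enumerate}
To see this, draw $i_1,\ldots,i_s$ uniformly from $Z$ without replacement, and let $S$ be the resulting set. Fix $I\subseteq[s]$, condition on $(i_a)_{a\in I}$, and let $U=\{i_a:a\in I\}$. This determines $g_U$ and all $h_{U,b}$. If $E\subseteq Z$ is a fixed set of size at most $3\eta D$, each further draw falls in $E$ with conditional probability at most $3\eta D/(D-s)\le6\eta$. Hence, by \eqref{eq:eta},
\[
\Pr\bigl[|E\cap(S\setminus U)|>\beta s\bigr]\le\xi:=2^s(6\eta)^{\beta s}=\bigl(2(\ell+5)\bigr)^{-s}.
\]
By Markov's inequality, applied to the number of offending tuples, each faithfulness condition fails with probability at most $2^{M+1}\xi$. Each condition in (S2) fails with probability at most $\xi$. There are $2^s$ choices of $I$ and at most $(\ell+1)^s$ choices of $(I,b)$. Since $M+2\le s$, the total failure probability is at most
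\[
\bigl(2^{M+1}(1+2^s)+(\ell+1)^s\bigr)\xi\le(\ell+5)^s\xi<1 .
\]
Fix such a set $S$.

\paragraph{Recovering labels from $J$.}
The families in (P1) can refer only to labels produced by the weak rule. The next statement provides such labels.
\begin{quote}
$(**)$ Let $(h,y)$ be retained, and let $g'\in\cG_{\ell+1}$ satisfy $g'(i)\subseteq h(i)$ on $Z$. Suppose that $y$ is wrong for $g'$ at no more than $\eta D$ positions of $Z$, and that $S$ is faithful to $(y,g',U)$. Then some $z\in F(\bar y,J)$ is wrong for $g'$ at no more than $\beta s$ positions of $S\setminus U$.
\end{quote}
To prove it, we check that $Z$ has the property (P2) for the set $S\setminus U$ and $B_i=g'(i)$. Let $W'\subseteq Z$ with $|Z\setminus W'|\le\eta D$, and let $W''$ be the part of $W'$ where $y$ is correct for $g'$. Then $|W''|\ge(1-2\eta)D\ge D/2$. By Lemma~\ref{lem:weak}, for at least $\frac12|W''|^M\ge2^{-M-1}D^M$ tuples $R\in(W'')^M$, the vector $\A(y_R)$ is wrong for $g'$ at no more than $\eta D$ positions of $W''$, and hence at no more than $3\eta D$ positions of $Z$. By faithfulness, one of these vectors is wrong at no more than $\beta s$ positions of $S\setminus U$, and it lies in $F(y,W')$.

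So the property has a test set $W$. Since $J$ is typical, we may apply the property of $W$ with $W'=W\cap J$, and this gives $(**)$.

\paragraph{Realizing many subsets of $S$.}
Apply $(**)$ to $(h_0,u)$ with $g'=g$ and $U=\emptyset$. This gives $z\in F(\bar y,J)$ such that $S_0=\{i\in S:z_i=u_i\}$ has size at least $(1-\beta)s$. Now let $U\subseteq S_0$ be arbitrary.

First, $g\in\cP^{=}(U,z)$, and $v$ is correct for $g$ on $J$. By $(*)$ for the candidate $(h_1,v)$, the hybrid $g_U$ exists.

Second, apply $(**)$ to $(h_1,v)$ with $g'=g_U\cap h_1$. This gives $z'\in F(\bar y,J)$ and a set $U'\subseteq S\setminus U$, missing at most $\beta s$ positions of $S\setminus U$, such that $z'_i\in g_U(i)\cap h_1(i)$ on $U'$.

Third, $h_1$ belongs to the family $\cP^{\ne}(U',z')$ of the candidate $(h_0,u)$, and $u$ is correct for $h_1$ on $J$. By $(*)$, the hybrid $h'=h_{U',b}$ exists for $b=z'|_{U'}$. Since $U\subseteq S\setminus U'$, condition (S2) gives a set $U''\subseteq U$, missing at most $\beta s$ positions of $U$, on which $u_i\in h'(i)$.

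The intersection $g^\ast=g_U\cap h'\in\cG_{\ell+1}$ therefore satisfies
\[
g^\ast(i)=\{u_i\}\quad(i\in U''),\qquad\qquad z'_i\in g^\ast(i)\ \text{ and }\ u_i\notin g^\ast(i)\quad(i\in U').
\]

\paragraph{Counting.}
Let $\Sigma=\{(i,b):i\in S,\ b\in h_1(i)\cup\{u_i\}\}$. This set does not depend on $U$, and it contains a correct pair for $g^\ast$ at each position of $U'\cup U''$. By Lemma~\ref{lem:weak}, some $f\in F(\Sigma)$ is correct for $g^\ast$ at all but at most $\eta s\le\beta s$ of these positions. Then $U$ differs from $\{i\in S:f_i=u_i\}$ in at most $3\beta s=s/10$ positions.

At most $2^{0.47s}$ subsets of $S$ lie within distance $s/10$ of a given one, and $|F(\Sigma)|<2^{0.49s}$ by \eqref{eq:count} and \eqref{eq:K}. As $U\subseteq S_0$ was arbitrary, $2^{29s/30}\le2^{|S_0|}<2^{0.96s}$, a contradiction.
\end{proof}

\subsection{The Minimax Step}

We now show that the crude bound is needed only at positions where conflicts are polynomially more likely than in the worst case. Its extra logarithm is then harmless.

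\begin{lemma}\label{lem:minimax}
There are distributions $\pi_1,\ldots,\pi_n$ on $\Y$, depending only on the pool, $J$ and $\bar y$, such that every retained candidate $(h,y)$ satisfies
\[
\sum_{i=1}^n\bigl(1-\pi_i(h(i))\bigr)\le c\,n\,(M\Lambda/n)^{1/\ell}.
\]
\end{lemma}

\begin{proof}
We may assume that some candidate $(h_0,u)$ is retained. Let $\mu$ be a finitely supported distribution on retained candidates $(h,y)$, and let $\nu_i=\min_{b\in\Y}\Pr_\mu[b\notin h(i)]$. Draw $h_1,\ldots,h_\ell$ independently from $\mu$. Let $I_1$ be the set of positions $i$ with $|h_0(i)|=\ell$ and
\[
\Pr\nolimits_\mu[u_i\in h(i),\ b\notin h(i)]\ge\nu_i/2\qquad\text{for every }b\in h_0(i)\setminus\{u_i\},
\]
and let $I_2=[n]\setminus I_1$.

Let $i\in I_1$ and write $h_0(i)=\{u_i,b_2,\ldots,b_\ell\}$. With probability at least $(\nu_i/2)^\ell$, the set $h_1(i)$ omits $u_i$, and each $h_a(i)$ with $a\ge2$ contains $u_i$ and omits $b_a$. In that case $g=h_0\cap h_2\cap\cdots\cap h_\ell$ has $g(i)=\{u_i\}$. Taking expectations in Proposition~\ref{prop:sharp} gives $\sum_{i\in I_1}(\nu_i/2)^\ell\le D$.

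Let $i\in I_2$. If $|h_0(i)|<\ell$, separate draws omit all its labels with probability at least $\nu_i^{\ell-1}$. Otherwise there is $b\in h_0(i)\setminus\{u_i\}$ such that one draw omits both $u_i$ and $b$ with probability at least $\nu_i/2$, and $\ell-2$ further draws omit the other labels with probability at least $\nu_i^{\ell-2}$. In both cases $\bigcap_{a=0}^\ell h_a(i)=\emptyset$ with probability at least $(\nu_i/2)^{\ell-1}$. Lemma~\ref{lem:crude} gives $\sum_{i\in I_2}(\nu_i/2)^{\ell-1}\le(\ell+1)D'$.

By H\"older's inequality,
\[
\sum_{i=1}^n\nu_i\le2n\Bigl(\frac Dn\Bigr)^{1/\ell}+2n\Bigl(\frac{(\ell+1)D'}n\Bigr)^{1/(\ell-1)}\le c\,n\Bigl(\frac{M\Lambda}n\Bigr)^{1/\ell},
\]
because $(\log^2(e+t)/t)^{1/(\ell-1)}\le c\,t^{-1/\ell}$ for $t=n/M\ge1$.

The left side is the expected number of errors of the best label vector against $\mu$. For any finite set of retained candidates only finitely many labels matter, so the minimax theorem gives distributions that satisfy the claimed bound for this set. To handle all retained candidates, allow the $\pi_i$ to be sub-probability vectors. These form a compact set in the product topology, and each constraint is closed because it involves finitely many coordinates. Hence all constraints can be met at once. Putting the missing mass on a fixed label does not increase any loss.
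\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}\label{sec:proofA}

\begin{proof}[Proof of Theorem~\ref{thm:main-loo}]
Suppose that the rule receives $n-1$ examples and a query $x$. If $n<s$, it predicts a fixed label; the bound then holds because $n\le Kn(M/n)^{1/\ell}$.

Otherwise it arranges the $n$ inputs in a uniformly random order to form a pool, in which $x$ has some position $i$. It forms $J$ by omitting $i$ and omitting every other position independently with probability $\kappa$. Let $\pi^J_1,\ldots,\pi^J_n$ be a fixed choice of the distributions of Lemma~\ref{lem:minimax} for this pool and the labels on $J$. The rule outputs the expectation of $\pi^J_i$ over the order and $J$. It is deterministic and symmetric.

Fix $\sigma$ and an order of its $n$ examples, and let $(h,y)$ be the candidate formed by the pattern of $h^\star$ and the demonstrated labels. With $J$ drawn as in Lemma~\ref{lem:typical}, this order contributes
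\[
\sum_{i=1}^n\E\bigl[1-\pi^J_i(h(i))\bigm| i\notin J\bigr]\le\frac1\kappa\,\E\sum_{i=1}^n\bigl(1-\pi^J_i(h(i))\bigr)\le\frac1\kappa\Bigl(c\,n(M\Lambda/n)^{1/\ell}+2M\Bigr),
\]
since $(h,y)$ is retained whenever $J$ is typical for it. Finally, $M\le n(M/n)^{1/\ell}$, and we average over the orders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By Theorem~\ref{thm:known}(a) we may assume $p\ge1$, so that $M\le cp$. Fix $h^\star$. We apply Theorem~\ref{thm:loo} to the problem whose instances are the pairs $(x,y)$ with $y\in h^\star(x)$, whose target is $(x,y)\mapsto h^\star(x)$, and in which a distribution $\pi$ has loss $1-\pi(A)$ against a set $A$. The rule of Theorem~\ref{thm:main-loo} is a rule for this problem that reads neither the target sets nor the second component of the query. The sequence $L_n$ is nondecreasing.

Our learner averages the distributions produced from the prefixes of lengths $n/4\le t<n$ and predicts a most probable label. By Theorem~\ref{thm:loo} and Lemma~\ref{lem:basic}(b), with probability at least $1-\delta$ its error is at most
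\[
c\Bigl(\frac{M\log(e+n/M)}n\Bigr)^{1/\ell}+\frac{c\log(2/\delta)}n .
\]
This is at most $\eps$ once $n$ is a large enough multiple of $M\eps^{-\ell}\log(2/\eps)+\eps^{-1}\log(2/\delta)$. The statement for finite label spaces follows from Lemma~\ref{lem:finite}.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\paragraph{The class.}
Fix $d\ge1$ and let $\Y=\{0,1,\ldots,\ell-1\}$. For each $N\ge1$, with $q=16^N$, let
\[
\X_N=[d]\times[q]^{\ell-2}\times\mathbb F_q^2\times[N],
\]
and let $\X$ be the disjoint union of these sets. We write an input of $\X_N$ as $x=(j,w,a,r)$ with $w=(w_2,\ldots,w_{\ell-1})$. The inputs of $\X_N$ with a given $(j,w)$ form a \emph{cell}. By a \emph{line} we mean one of the $q^2$ nonvertical lines of $\mathbb F_q^2$.

A target is specified by $N$, by a vector $t^j\in[q]^{\ell-2}$ for each $j\in[d]$, by a set $L_{j,w}$ for each cell that is either a line or empty, and by a set $E\subseteq\X_N$ that contains no input $(j,w,a,r)$ with $a\in L_{j,w}$. At $x=(j,w,a,r)\in\X_N$, the target rejects
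\begin{center}
the label $0$ if $x\in E$,\qquad the label $1$ if $a\in L_{j,w}$,\qquad a label $b\ge2$ if $w_b=t^j_b$,
\end{center}
and it accepts every other label. Outside $\X_N$ it accepts all labels. It never rejects both $0$ and $1$, so it is a total hypothesis. Let $\cH$ be the class of all these targets. The labels $b\ge2$ are treated as in \cite[Section~11]{HMPSW26}.

\begin{lemma}[Dimension of the class]\label{lem:dim}
$\dN(\cI)\le c\,d$.
\end{lemma}

\begin{proof}
Let $S$ be product-shattered with families $\cA_x$, $x\in S$. For each label $b$, every $\cA_x$ has a member that omits $b$, so some intersection of at most $\ell+1$ targets rejects $b$ on all of $S$. For $b=0$, this shows that $S$ meets at most $\ell+1$ of the sets $\X_N$. For $b\ge2$, it shows that, for fixed $N$ and $j$, the coordinate $w_b$ takes at most $\ell+1$ values on $S$. Thus $S$ meets at most $(\ell+1)^{\ell-1}d$ cells.

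Fix a cell, and let $S_b$ be the set of its inputs $x\in S$ for which some member of $\cA_x$ contains $b$. Not all members of $\cA_x$ equal $\{0\}$, so $S_1,\ldots,S_{\ell-1}$ cover the part of $S$ in the cell. By shattering, every subset of $S_b$ is the part of $S_b$ on which some intersection of at most $\ell+1$ targets rejects $b$. A label $b\ge2$ is rejected on all of the cell or on none of it, so $|S_b|\le1$. Since two points determine a line, the sets $L_{j,w}$ cut out at most $(|S_1|+1)^2$ subsets of $S_1$. Hence $2^{|S_1|}\le(|S_1|+1)^{2(\ell+1)}$, which gives $|S_1|\le c$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $N\ge4$, $q=16^N$ and $n=|\X_N|=dq^\ell N$. For every learner that uses at most $n/2$ demonstrations, there are a target and a law of demonstrations under which its error exceeds $1/(64q)$ with probability at least $1/(128\ell)$.
\end{proposition}

\begin{proof}
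We draw a random target on $\X_N$. Put each input into $E$ independently with probability $1/q$. Call a line \emph{free} in a cell if $E$ contains none of the $qN$ inputs of the cell over this line. Given $E$, choose each $L_{j,w}$ uniformly among the free lines of its cell, and let it be empty if there are none. Choose the vectors $t^j$ uniformly, independently of everything else. Inputs are uniform on $\X_N$, and the demonstrated label is $1$ on $E$ and $0$ elsewhere. This label is always correct.

\paragraph{The lines are well spread.}
A line is free with probability $\rho=(1-1/q)^{qN}\ge4^{-N}=q^{-1/2}$. Fix a cell and a point $a$. Let $Y$ be the number of free lines and $Y_a$ the number of free lines through $a$.

Parallel lines are disjoint, so $Y$ is a sum of $q$ variables with law $\mathrm{Bin}(q,\rho)$. It has mean $q^2\rho$ and variance at most $q^3\rho$. By Chebyshev's inequality, $\Pr[Y>2q^2\rho]\le1/(q\rho)\le q^{-1/2}$.

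Except with probability $N/q\le q^{-1/2}$, the set $E$ contains no input of the cell over $a$. Given this, the $q$ lines through $a$ are free independently, each with the same probability, which is at least $\rho$. So $Y_a<q\rho/2$ with conditional probability at most $4/(q\rho)\le4q^{-1/2}$.

Call an input $(j,w,a,r)$ \emph{good} if $\Pr[a\in L_{j,w}\mid E]\ge1/(4q)$. This conditional probability is $Y_a/Y$ when $Y>0$, so each input fails to be good with probability at most $6q^{-1/2}$. By Markov's inequality, at least $7n/8$ inputs are good, except with probability $48q^{-1/2}\le1/2$.

\paragraph{Every predictor makes errors.}
Let $f$ be the learner's output, a function of the sample and the seed. Suppose first that $f\ne0$ at fewer than $n/4$ inputs of $\X_N$. Then $f=0$ at $n/4$ or more inputs that are absent from the sample. Given the sample and the seed, these lie in $E$ independently with probability $1/q$. The number of errors among them is binomial with mean at least $n/(4q)\ge8$. By Chebyshev's inequality it exceeds $n/(64q)$ with probability at least $1/2$.

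Suppose next that $f\ne0$ at $n/4$ or more inputs of $\X_N$, and that at least $7n/8$ inputs are good. Condition on $E$, the sample and the seed. The sample depends on the target only through $E$, so the lines and the vectors $t^j$ keep their law given $E$. Let $X$ be the number of errors at inputs of $\X_N$ with $f\ne0$. At least $n/8$ of these inputs are good, and each good one is an error with probability at least $1/(4q)$. Thus $\E X\ge n/(32q)$. Each nonzero label is rejected at no more than $n/q$ inputs, so $X\le\ell n/q$. Therefore
\[
\Pr\Bigl[X>\frac n{64q}\Bigr]\ge\frac{n/(64q)}{\ell n/q}=\frac1{64\ell}.
\]

With probability at least $1/2$, one of the two cases occurs. So the error exceeds $1/(64q)$ with probability at least $1/(128\ell)$ on average over the target, and hence for some fixed target.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
The bounds on the dimensions follow from Lemmas~\ref{lem:dim} and~\ref{lem:finite} and Theorem~\ref{thm:known}(b). Given $\eps\le2^{-22}$, let $q=16^N$ be the largest power of $16$ that is at most $1/(64\eps)$. Then $N\ge4$ and $q>1/(1024\eps)$. Since $\delta<1/(128\ell)$, Proposition~\ref{prop:lower} gives
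\[
\mone_\cH(\eps,\delta)>dq^\ell N/2\ge c\,d\,\eps^{-\ell}\log(1/\eps).
\]

For the second term, put mass $2\eps$ on an input $x\in\X_1$ and the remaining mass on an input of $\X_2$, where the label $0$ is demonstrated. For each label $b$, fix a target with $N=1$ that rejects $b$ at $x$. A sample of size $m$ misses $x$ with probability $(1-2\eps)^m$, and it is then the same for these $\ell$ targets. For one of them, the prediction at $x$ is wrong with conditional probability at least $1/\ell$. A successful learner must therefore have $(1-2\eps)^m\le\ell\delta\le\sqrt\delta$, which gives $m\ge\log(1/\delta)/(8\eps)$. The larger of the two lower bounds is at least half of their sum.
\end{proof}

\section{Necessity of a Finite Joint DS Dimension}\label{sec:ds}

In this section $p<\infty$, and $M$ and the families $F(\Sigma)$ are those of Section~\ref{sec:weak}. We prove the following bound.

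\begin{theorem}\label{thm:ds}
$\dDS(\cI)\le c\,\ell^{8M}$.
\end{theorem}

\subsection{Fractional Hitting Numbers}

Two facts follow directly from the definition of a DS witness. Its projection to any set of coordinates is a DS witness. Also, its members with a given attained value on some coordinates form a DS witness on the remaining coordinates.

Let $V$ be a finite nonempty set of patterns and let $I\subseteq[n]$. For a finitely supported $w:\Y^I\to[0,\infty)$, let $|w|$ be its total weight, and let $w[v]$ be the weight of $\prod_{i\in I}v(i)$. Define
\[
\tau(V,I)=\min\{|w| : w[v]\ge1\text{ for every }v\in V\}.
\]
The minimum is attained, since only the finitely many labels of $V$ matter, and $\tau(V,\emptyset)=1$.

\begin{lemma}[Exponential growth]\label{lem:growth}
If $I\subseteq B$ and the projection of $V$ to $B$ is a DS witness, then $\tau(V,B)\ge(1+1/\ell)^{|B|-|I|}\,\tau(V,I)$.
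\end{lemma}

\begin{proof}
By induction it suffices to treat $I=B\setminus\{i\}$. Let $w$ attain $\tau(V,B)$, let $w'$ be its marginal on $I$, and fix $v\in V$. By Lemma~\ref{lem:basic}(a), there are $v^1,\ldots,v^r\in V$, with $2\le r\le\ell+1$, that equal $v$ on $I$ and share no label at $i$. Every vector counted by $w[v^a]$ is correct for $v$ on $I$, and it is counted for at most $r-1$ values of $a$. Thus $r\le\sum_aw[v^a]\le(r-1)w'[v]$, so $w'[v]\ge1+1/\ell$. Dividing $w'$ by $1+1/\ell$ proves the claim.
\end{proof}

\subsection{Prediction from Inconsistent Demonstrations}

A set $\Sigma$ of pairs \emph{reaches} a pattern $v$ at $i$ if some member of $F(\Sigma)$ is correct for $v$ at $i$. This relation is preserved when $\Sigma$ grows. The next lemma allows the labels at later positions to depend on the position being predicted, provided that the earlier positions are revealed in full. The selection in its proof is the usual pigeonhole step from the proof of Ramsey's theorem.

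\begin{lemma}\label{lem:ordered}
Let $N=\ell^{2M}$, let $v$ be a pattern of $\cI$, and let $i_1,\ldots,i_N$ be distinct positions. There is $r\in[N]$ such that, for every choice of $y_j\in v(i_j)$, $j>r$, the set
\[
\{(i_j,b):j<r,\ b\in v(i_j)\}\ \cup\ \{(i_j,y_j):j>r\}
\]
reaches $v$ at $i_r$.
\end{lemma}

\begin{proof}
Suppose that every $r$ has a choice $(y^r_j)_{j>r}$ for which the displayed set, which we call $\Sigma^r$, does not reach $v$ at $i_r$. Let $X_0=[N]$. For $a=1,\ldots,2M$, let $j_a=\max X_{a-1}$, let $b_a\in v(i_{j_a})$ be a most frequent value of $y^r_{j_a}$ over $r\in X_{a-1}\setminus\{j_a\}$, and let $X_a$ be the set of $r$ with this value. Since $|X_a|\ge\lceil(|X_{a-1}|-1)/\ell\rceil$, we have $|X_a|\ge\ell^{2M-a}$, so all steps are possible.

Consider the $2M$ pairs $(i_{j_a},b_a)$. By construction, $\Sigma^{j_a}$ contains all of them except the $a$th. Lemma~\ref{lem:weak}, applied to the uniform distribution on these pairs, gives a multiset $R$ that uses at most $M$ of them and for which $\A(R)$ is wrong at no more than $2\eta M<M$ of their positions. So for some $a$, the $a$th pair is not in $R$ and $\A(R)$ is correct at $i_{j_a}$. Then $\Sigma^{j_a}$ reaches $v$ at $i_{j_a}$, a contradiction.
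\end{proof}

Different positions may be reached by different members of $F(\Sigma)$. Boosting combines them into one vector.

\begin{lemma}\label{lem:cover}
Let $n\ge2$ and $|\Sigma|\le\ell n$. There is a set $\cC(\Sigma)\subseteq\Y^n$ of size at most $\exp(cM^2\log^2n)$ with the following property. If $\Sigma$ reaches a pattern $v$ of $\cI$ at every position of a nonempty set $B$, then some member of $\cC(\Sigma)$ is correct for $v$ on all of $B$.
\end{lemma}

\begin{proof}
Let $\Sigma^+=\{(i,z_i):z\in F(\Sigma),\ i\in[n]\}$, let $T=\lceil(3\ell+3)\log(en)\rceil$, and put $\cC(\Sigma)=F_T(\Sigma^+)$. By \eqref{eq:count}, $|\cC(\Sigma)|\le(n(\ell n)^M)^{MT}$. The set $\Sigma^+$ contains a correct pair for $v$ at every position of $B$, so Lemma~\ref{lem:boost} gives a member with at most $|B|/(en)<1$ errors on $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
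Let $N=\ell^{2M}$, $m=C_0N^3$, $n=Nm$ and $t=N(\lfloor N\log m\rfloor+1)$. Since $M\le N$, both $t\log(n+1)$ and $M^2\log^2n$ are $O(N^2\log^2(C_0N))$. We can therefore choose the integer $C_0$, depending only on $\ell$, so that
\begin{equation}\label{eq:params}
t\le m/2\qquad\text{and}\qquad(n+1)^t\exp(cM^2\log^2n)<(1+1/\ell)^{m/2},
\end{equation}
where $c$ is the constant of Lemma~\ref{lem:cover}. Suppose that $\dDS(\cI)\ge n=C_0\ell^{8M}$. After projecting, we have a DS witness $V_1$ on a pool of exactly $n$ inputs.

\paragraph{Fixing the blocks.}
We construct disjoint blocks $B_1,\ldots,B_N$ of size $m$ and nonempty sets $V_1\supseteq\cdots\supseteq V_{N+1}$. At the start of step $r$, the members of $V_r$ have a common value on $B_1\cup\cdots\cup B_{r-1}$, and they form a DS witness on the set $Q_r$ of the remaining positions. Let $\Sigma_r$ consist of all pairs $(i,b)$ with $i\notin Q_r$ and $b$ in the common set at $i$. For $I\subseteq Q_r$ and $y\in\Y^I$, put $\Sigma_r(y)=\Sigma_r\cup\{(i,y_i):i\in I\}$. This set has at most $\ell n$ pairs.

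Choose $B_r\subseteq Q_r$ of size $m$ that maximizes $\tau(V_r,B_r)$. Every $I\subseteq Q_r$ with $|I|\le t$ lies in some $m$-subset of $Q_r$. By Lemma~\ref{lem:growth} and maximality, a weight function $w_I$ attaining $\tau(V_r,I)$ satisfies
\[
|w_I|\le(1+1/\ell)^{-m/2}\,\tau(V_r,B_r).
\]
Define a weight function $w$ on $\Y^{B_r}$ as follows. For each such $I$, each $y\in\Y^I$ and each $f\in\cC(\Sigma_r(y))$, add the weight $w_I(y)$ to $f|_{B_r}$. There are at most $(n+1)^t$ sets $I$, so \eqref{eq:params} gives $|w|<\tau(V_r,B_r)$. Hence some $v^r\in V_r$ has $w[v^r]<1$. Let $V_{r+1}$ consist of the members of $V_r$ that equal $v^r$ on $B_r$.

\paragraph{No small set determines a block.}
Fix $v\in V_{N+1}$. Say that $I\subseteq Q_r$ \emph{determines} $i\in B_r$ if $\Sigma_r(y)$ reaches $v$ at $i$ for every $y\in\prod_{j\in I}v(j)$. This relation is preserved when $I$ grows.

No $I\subseteq Q_r$ with $|I|\le t$ determines all of $B_r$. Otherwise, by Lemma~\ref{lem:cover}, every $y\in\prod_{j\in I}v(j)$ would pass its weight $w_I(y)$ to a vector that is correct for $v$ on $B_r$. The function $w$ of step $r$ would then satisfy $w[v^r]=w[v]\ge w_I[v]\ge1$, contrary to the choice of $v^r$.

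It follows that there is a nonempty $B'_r\subseteq B_r$ such that every $I\subseteq Q_r$ with $|I|\le N$ determines fewer than $|B'_r|/N$ positions of $B'_r$. Otherwise we could repeatedly remove at least a $1/N$ fraction of the remaining positions of $B_r$, each time by a set of size at most $N$ that determines them. After at most $\lfloor N\log m\rfloor+1$ steps nothing would remain, and the union of these sets would have size at most $t$ and determine all of $B_r$.

\paragraph{A contradiction.}
Draw $i_r\in B'_r$ uniformly and independently for $r\in[N]$. For each $r$, the set $\{i_j:j>r\}\subseteq Q_r$ is independent of $i_r$, so it determines $i_r$ with probability less than $1/N$. By a union bound, there is a choice of $i_1,\ldots,i_N$ for which this happens for no $r$. But $\Sigma_r$ contains every pair $(i_j,b)$ with $j<r$ and $b\in v(i_j)$, so Lemma~\ref{lem:ordered} says that it happens for some $r$. Hence $\dDS(\cI)<C_0\ell^{8M}$.
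\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
By Theorem~\ref{thm:known}(a), the first two conditions are equivalent to $p<\infty$. If $p<\infty$, then $M\le c(p+1)$, and Theorem~\ref{thm:ds} gives $\dDS(\cI)\le2^{O_\ell(p+1)}$. By Theorem~\ref{thm:known}(b), $\dDS(\cI)<\infty$ implies $\dpair(\cI)<\infty$, which in turn implies $p<\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACSZ23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, pages 1203--1223, 2023. arXiv:2304.09167.

\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, pages 658--671, 2021.

\bibitem{BCDMY22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, pages 943--955, 2022.

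\bibitem{CM26} C.~Chakraborty and C.~Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.

\bibitem{DS14} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, pages 287--316, 2014.

\bibitem{EA07} D.~Eisenstat and D.~Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters}, 101(5):181--184, 2007.

\bibitem{FS97} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{Han16} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research}, 17(38):1--15, 2016.

\bibitem{HMPSW26} S.~Hanneke, F.~Mansouri, A.~F.~Pour, A.~Shaeiri and K.~Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

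\bibitem{HMMS26} S.~Hanneke, Q.~Meng, S.~Moran and A.~Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

\bibitem{JLB26} N.~Joshi, G.~Li, S.~Bhandari, S.~P.~Kasiviswanathan, C.~Ma and N.~Srebro. Learning to answer from correct demonstrations. In \emph{ICLR}, 2026.

\bibitem{KPW92} J.~Koml\'os, J.~Pach and G.~Woeginger. Almost tight bounds for $\eps$-nets. \emph{Discrete \& Computational Geometry}, 7(2):163--173, 1992.

\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3):21:1--21:10, 2016.

\bibitem{Pab26} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem{PMB26} A.~F.~Pour, F.~Mansouri and S.~Ben-David. Learning with multiple correct answers -- regret bounds under different feedback models. arXiv:2602.09402, 2026.

\end{thebibliography}
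\end{document}
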